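\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Lop}{\mathcal{L}}

\begin{document}

\begin{frontmatter}
\title{Stability and Price of Anarchy in\\ Preemptive Priority Queues with a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers of an unobservable $M|G|1$ queue may buy preemptive priority for a fixed fee. At low load and high service variance, a range of fees is known to yield a unique equilibrium, which is mixed and evolutionarily stable. We let customers consult a clock of period $L$, assuming positive service times with finite variance. The clock creates no new equilibria. However, for $L$ above an explicit threshold, we construct a mutant that invades the mixed equilibrium. For those fees the game then has no evolutionarily stable strategy, and the replicator dynamics generically fail to converge. The price of anarchy remains at most $4/3$ against a planner who uses the clock. For a normalized second moment $K$, its worst case tends to $\max\{4K,3K+2\}/(3K+1)$ in light traffic.
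\end{abstract}
\end{frontmatter}

\section{Introduction}

Users of a shared computing facility often have to decide whether to pay for priority without seeing the queue. They do know the time of day. When the arrival rate, the service distribution and the fee are all constant, this information looks irrelevant, and models of priority purchasing usually leave it out. We show that it can decide whether the game has a stable outcome.

In the preemptive $M|M|1$ queue, a mixed equilibrium of the purchasing game is unstable \cite[pp.~83--85]{HH}. Chamberlain and Starobinski \cite{CS} found that general service distributions behave differently: at high variance and low load, a mixed equilibrium can be both unique and stable. They also proved a tight bound of $4/3$ on the price of anarchy, and later used the stability result to guarantee the provider's revenue \cite{CS2}. In these works, customers and the social planner use a single purchase probability at all times. We ask how far uniqueness, stability and the bound of $4/3$ extend without this restriction.

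Related instabilities are known in other games. Selten \cite{Selten} showed that role labels rule out mixed evolutionarily stable strategies in contests where equal roles never meet. That hypothesis fails here, since customers with the same clock reading delay each other. Equilibria of departure time choice are unstable under day-to-day learning \cite{Iryo,BBR}, but there travelers choose when to arrive and their costs depend on the clock. Testing a uniform state through the Fourier transform of an interaction kernel is familiar from ecology \cite{PLH}. Our welfare analysis uses Rolski's inequality for nonstationary arrivals \cite{Rolski}.

Our queue is that of \cite{CS}. It has one server, a \emph{premium} class which costs $C$ to join, and a free \emph{ordinary} class. Premium customers have preemptive-resume (PR) priority, and each class is served in order of arrival. Service times are independent copies of a variable $S>0$ with $E[S]=1$ and $E[S^2]=K<\infty$. Arrivals are Poisson with rate $\rho\in(0,1)$. A customer's cost is the time spent in the system but not in service, plus any fee. Customers observe neither the queue nor their own service times. The only addition is that they know their arrival time modulo a period $L>0$.

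We prove that every equilibrium ignores the clock, so uniqueness survives (Theorem~\ref{thm:eq}). Stability does not. For every service distribution and load, a mixed equilibrium with premium load $a$ can be invaded whenever $L>K/(a(1-a))$ (Theorem~\ref{thm:invade}). In the regime where \cite{CS} finds a stable mixed equilibrium, the replicator dynamics then generically have no limit (Theorem~\ref{thm:dyn}). Finally, the bound of $4/3$ survives at every load, while the worst-case light-traffic price of anarchy increases for every $K>1$. We determine its new value exactly (Theorem~\ref{thm:poa}).

\section{Equilibrium Analysis}

A \emph{strategy} is a measurable $L$-periodic function $\phi:\mathbb R\to[0,1]$, where $\phi(t)$ is the probability that a customer arriving at time $t$ pays the fee. We identify strategies that agree almost everywhere (a.e.). We write $\av f$ for the average of $f$ over a period, $\|f\|_1=\av{|f|}$, and $\|f\|=\av{f^2}^{1/2}$.

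We construct all strategies on one probability space. The customer arriving at time $t_i$ has an independent uniform mark $U_i\in(0,1)$ and is premium if $U_i\le\phi(t_i)$. Let $A_\phi(s,t)$ be the premium work arriving in $(s,t]$. The premium workload is
\[
V_\phi(t)=\sup_{s\le t}\,[A_\phi(s,t)-(t-s)].
\]
Numerical subscripts denote constant strategies. Under every strategy, the total workload is $V(t)=V_1(t)$. It is stationary, vanishes with probability $1-\rho$, and has mean
\[
W_0=\frac{K\rho}{2(1-\rho)}.
\]

Starting at time $t$, the time needed to clear $x$ units of work together with all premium work arriving meanwhile is
\[
\tau_t(x)=\inf\{u\ge0: u-A_\phi(t,t+u)\ge x\}.
\]
An ordinary customer arriving at $t$ has sojourn time $T_\phi(t)=\tau_t(V(t)+S)$, where $S$ is independent of the other customers. These definitions also apply to nonperiodic $\phi$. The variables $V_\phi$, $\tau_t$ and $T_\phi$ are pathwise nondecreasing in $\phi$. In particular $E[\tau_t(x)]\le x/(1-\rho)$, and optional stopping of the compensated input gives Wald's identity
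\begin{equation}
E\int_t^{t+\tau_t(x)}(1-\rho\phi(u))\,du=x.
\label{eq:wald}
\end{equation}

The expected waits of a premium and an ordinary customer arriving at $t$ are $v(t)=E[V_\phi(t)]$ and $w(t)=E[T_\phi(t)]-1$. The value of priority is
\[
D_\phi(t)=w(t)-v(t).
\]
The strategy $\phi$ is an \emph{equilibrium} if $\phi=1$ a.e.\ on $\{D_\phi>C\}$ and $\phi=0$ a.e.\ on $\{D_\phi<C\}$.

For a constant strategy $x$ we recover the cost function of \cite{CS},
\[
D_x=\frac{K\rho+(2-K)x\rho(1-\rho)}{2(1-\rho)(1-x\rho)}.
\]
It is strictly decreasing in $x$ exactly when $K>2$ and $\rho<(K-2)/(2K-2)$. Hence, in the regime
\begin{equation}
K>2,\qquad \rho<\frac{K-2}{2K-2},\qquad D_1<C<D_0,
\label{eq:regime}
\end{equation}
there is exactly one constant equilibrium, and it is mixed. This is the stable mixed equilibrium of \cite{CS}.

To rule out other equilibria, we show that the value of priority falls while purchases are near their peak and rises while they are near their trough.

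\begin{lemma}
For every strategy $\phi$, the function $D_\phi$ is Lipschitz. Suppose that $\phi$ has essential infimum $m$ and essential supremum $M>m$. Then there is $\eta>0$ such that, for almost every $t$:
\begin{enumerate}
\item If $\phi(t)>M-\eta$, then $D_\phi'(t)<0$.
\item If $\phi(t)<m+\eta$, then $D_\phi'(t)>0$.
\end{enumerate}
\label{lem:slope}
\end{lemma}

\begin{proof}
Let $d(t)=t+T_\phi(t)$, using the same $S$ for all $t$. Then $d$ is nondecreasing. Indeed, if $s<t<d(s)$, the work still to be cleared at time $t$ for the earlier customer is $V(s)+S+A_\phi(s,t)-(t-s)\le V(t)+S$.

By \eqref{eq:wald}, $E\int_t^{d(t)}(1-\rho\phi)=W_0+1$ for every $t$. Subtracting the identities for $s$ and $t$ gives
\[
E\int_{d(s)}^{d(t)}(1-\rho\phi)=\int_s^t(1-\rho\phi).
\]
Since $E[d(t)-d(s)]=t-s+w(t)-w(s)$, the function $w$ is Lipschitz and
\begin{equation}
\frac{1-\rho\phi}{1-\rho m}\le 1+w'\le\frac{1-\rho\phi}{1-\rho M}\qquad\text{a.e.}
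\label{eq:wprime}
\end{equation}
The balance of premium work shows that $v$ is Lipschitz, with $v'=\rho\phi-b$, where $b(t)=P(V_\phi(t)>0)$.

Now let $m<M$. The customers with $\phi(t_i)<U_i\le M$ are independent of $V_\phi$. With a positive probability that does not depend on $t$, they bring more than $L$ units of work during $(t-L,t]$, which forces $V_M(t)>0$. As $P(V_\phi(t)=0)\ge1-\rho$, there is $\gamma>0$ such that
\[
\rho M-b(t)=P\big(V_\phi(t)=0<V_M(t)\big)\ge\gamma\qquad\text{for all }t.
\]
The customers with $m<U_i\le\phi(t_i)$ give $b(t)-\rho m\ge\gamma$ in the same way, after reducing $\gamma$ if needed. With $c_0=\rho+\rho/(1-\rho)$, these bounds and \eqref{eq:wprime} yield
\[
\gamma-c_0(\phi-m)\le D_\phi'\le c_0(M-\phi)-\gamma\qquad\text{a.e.}
\]
Take $\eta=\gamma/c_0$.
\end{proof}

\begin{theorem}
For every period $L$ and fee $C$, every equilibrium is constant.
\label{thm:eq}
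\end{theorem}

\begin{proof}
Suppose that $\phi$ is a nonconstant equilibrium. The set $\{D_\phi>C\}$ is open and periodic, and it is not the whole line. If it is nonempty, it has a bounded component $(s,t)$ with $D_\phi(s)=D_\phi(t)=C$. On this interval $\phi=1=M$ a.e., so $D_\phi$ is strictly decreasing there by Lemma~\ref{lem:slope}. This is impossible. The set $\{D_\phi<C\}$ is empty for the symmetric reason. Thus $D_\phi$ is constant. But $D_\phi'<0$ a.e.\ on $\{\phi>M-\eta\}$, a set of positive measure.
\end{proof}

\subsection{An Invading Strategy}

We use the standard definition of evolutionary stability for a population \cite{MS,TJ}. The mean cost of a strategy is its cost averaged over the arrival time.

\begin{definition}
A strategy $\phi$ is an \emph{evolutionarily stable strategy (ESS)} if, for every $\psi\ne\phi$ and all sufficiently small $\epsilon>0$, it has strictly lower mean cost than $\psi$ in the population $(1-\epsilon)\phi+\epsilon\psi$. If instead $\psi$ has strictly lower mean cost for all sufficiently small $\epsilon>0$, then $\psi$ \emph{invades} $\phi$.
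\end{definition}

The definition in \cite{CS} is phrased in terms of rival equilibria, whereas here the mutant need not be an equilibrium. Among constant strategies, the equilibrium in regime \eqref{eq:regime} is an ESS in our sense as well, because $D_x$ is decreasing.

Fix a mixed equilibrium $\phi_e\in(0,1)$ and let $a=\rho\phi_e$. We need the response of $D_\phi$ to small changes in $\phi$. For a constant strategy $x$, let $I_x(u)$ be the time in $(0,u)$ during which $V_x=0$. With $S$ independent of $I_x(u)$, define
\[
p_x(u)=\frac{P(T_x(0)>u)}{1-\rho x},\qquad g_x(u)=E\big[(S-I_x(u))^+\big].
\]
Both functions are nonincreasing in $u$, and $g_x\le1$. Write $p=p_{\phi_e}$ and $g=g_{\phi_e}$. For periodic $f$, set
\[
\Lop f(t)=\rho\int_0^\infty\big[p(u)f(t+u)-g(u)f(t-u)\big]\,du.
\]
The first term accounts for later purchases, which raise the value of priority. The second accounts for earlier purchases, which lower it.

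\begin{lemma}
The following hold.
\begin{enumerate}
\item $\int_0^\infty g(u)\,du=K/(2(1-a)^2)$.
\item There is $c<\infty$ such that $\|D_\psi-D_\chi\|_\infty\le c\|\psi-\chi\|_1$ for all strategies $\chi,\psi$, and $\|\Lop f\|_\infty\le c\|f\|_1$ for all periodic $f$.
\item For every $\eta>0$ there is $\epsilon>0$ such that, if $\|\chi-\phi_e\|\le\epsilon$ and $\|\psi-\phi_e\|\le\epsilon$, then
\[
\|D_\psi-D_\chi-\Lop(\psi-\chi)\|\le\eta\|\psi-\chi\|.
\]
\end{enumerate}
\label{lem:linear}
\end{lemma}

\begin{proof}
By passing through $\max(\chi,\psi)$, it suffices to treat $\chi\le\psi$. Put $f=\psi-\chi$, and let $\chi^r$ equal $\psi$ before time $r$ and $\chi$ from time $r$ on. Fix $t$. We promote the customers with $\chi(t_i)<U_i\le\psi(t_i)$ to the premium class one at a time, in order of arrival. Only finitely many promotions affect $V_\chi(t)$ or $T_\chi(t)$, namely some of those between the last zero of $V$ before $t$ and the time $t+T_\psi(t)$.

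Promoting a customer of size $S'$ who arrives at $t-u$ raises the premium workload at $t$ by $(S'-I)^+$. Here $I$ is the time in $(t-u,t)$ during which $V_{\chi^{t-u}}=0$. Let $\tilde g(t,u)$ be the mean of this increase.

Promoting a customer who arrives at $t+u$ changes the sojourn time $T=T_{\chi^{t+u}}(t)$ only if $T>u$. In that case it adds $\tau_{t+T}(S')$, computed under $\chi$. By the strong Markov property, the mean increase is
\[
\tilde p(t,u)=E\big[\mathbf 1_{\{T>u\}}\,e(t+T)\big],\qquad e(r)=E[\tau_r(S')].
\]
The promoted customers form a Poisson process of intensity $\rho f$. The Mecke formula \cite[Theorem~4.1]{LP}, which expresses the expected sum over Poisson points as an integral over one added point, therefore gives
\begin{equation}
D_\psi(t)-D_\chi(t)=\rho\int_0^\infty\big[\tilde p(t,u)f(t+u)-\tilde g(t,u)f(t-u)\big]\,du.
\label{eq:mecke}
\end{equation}
The two terms are the changes in $w$ and $v$, respectively.

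\emph{Part 1.} For constants $\chi=x<y=\psi$, monotonicity gives $g_x\le\tilde g\le g_y$. Hence
\[
\int_0^\infty g_x\le\frac{E[V_y]-E[V_x]}{\rho(y-x)}\le\int_0^\infty g_y.
\]
Since $E[V_x]=K\rho x/(2(1-\rho x))$, difference quotients on both sides of $x$ give $\int g_x=K/(2(1-\rho x)^2)$ for $0<x<1$. The function $g_x$ depends on $\rho$ and $x$ only through $\rho x$. Increasing $\rho$ slightly shows that the formula also holds for $x=1$.

\emph{Part 2.} By monotonicity, $\tilde p,p\le p_1$ and $\tilde g,g\le g_1$. The function $k=p_1+g_1$ is bounded, nonincreasing and integrable. Part 2 follows from \eqref{eq:mecke} and
\begin{equation}
\int_0^\infty k(u)|f(t\pm u)|\,du\le L\|f\|_1\sum_{j\ge0}k(jL).
\label{eq:period}
\end{equation}

\emph{Part 3.} Fix $u$. We claim that $\tilde p(t,u)\to p(u)$ and $\tilde g(t,u)\to g(u)$ as $\epsilon\to0$, uniformly in $t$, $\chi$ and $\psi$. In an interval of length $\ell$, the probability that some customer has different classes under $\chi^r$ and $\phi_e$ is at most $2\rho(\ell+L)\epsilon$.

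The variable $I$ depends only on the classes in $(t-u-\ell,t]$, unless $V$ has no zero in $(t-u-\ell,t-u]$. The probability of this exception is independent of $t$ and tends to $0$ as $\ell\to\infty$. This proves the claim for $\tilde g$.

The event $\{T>u\}$ depends only on the classes in $(t,t+u]$. Moreover, \eqref{eq:wald} and \eqref{eq:period} give, uniformly in $r$,
\[
|(1-a)e(r)-1|=\rho\left|\int_0^\infty P(\tau_r(S')>s)\,(\chi(r+s)-\phi_e)\,ds\right|=O(\epsilon).
\]
This proves the claim for $\tilde p$.

The errors in the two kernels are therefore bounded by a function $\omega_\epsilon(u)\le k(u)$ that tends to $0$ pointwise. By \eqref{eq:mecke} and Minkowski's integral inequality, the left side in Part 3 is at most $2\rho\|f\|\int\omega_\epsilon$. Dominated convergence completes the proof.
\end{proof}

In regime \eqref{eq:regime} we have $\int p<\int g$, so a uniform increase in purchases makes priority less attractive. At short range the inequality is reversed, because $p(0)=1/(1-a)>1=g(0)$. A customer who buys just ahead of a premium customer delays that customer by one service time. A customer who buys just behind an ordinary customer delays that customer by a whole premium busy period. Purchases concentrated in a short window thus reinforce each other.

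\begin{theorem}
Let $\phi_e\in(0,1)$ be an equilibrium, let $a=\rho\phi_e$, and suppose that
\begin{equation}
L>\frac{K}{a(1-a)}.
\label{eq:long}
\end{equation}
Choose $\delta\in(0,L)$ small enough that
\begin{equation}
P(S\le\delta)+\frac{K}{(1-a)(L-\delta)}<a.
\label{eq:delta}
\end{equation}
Then $\phi_e$ is invaded by the strategy that always pays during the first $\delta$ time units of each period and follows $\phi_e$ otherwise.
\label{thm:invade}
\end{theorem}

\begin{proof}
Such a $\delta$ exists by \eqref{eq:long} and because $S>0$. Let $h$ be the indicator of $[0,\delta)+L\mathbb Z$. When a fraction $\epsilon$ of the customers are mutants, the population plays $\chi=\phi_e+\epsilon(1-\phi_e)h$. Since $D_{\phi_e}=C$, Lemma~\ref{lem:linear} shows that the mutant's saving in mean cost is
\[
(1-\phi_e)\av{h\,(D_\chi-C)}=\epsilon(1-\phi_e)^2\av{h\,\Lop h}+o(\epsilon).
\]
Computing the overlap of $h$ with its translates gives
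\[
L\av{h\,\Lop h}=\rho\sum_{j\ge0}\int_0^\infty(p(u)-g(u))\,(\delta-|u-jL|)^+\,du.
\]
For $j=0$ the weight has integral $\delta^2/2$. On its support $p-g\ge P(S>\delta)/(1-a)-1$, because a sojourn time is at least the service time. For $j\ge1$ the weight has integral $\delta^2$, and on its support $p-g\ge-g(j(L-\delta))$. As $g$ is nonincreasing,
\[
\sum_{j\ge1}g(j(L-\delta))\le\frac1{L-\delta}\int_0^\infty g=\frac{K}{2(1-a)^2(L-\delta)}.
\]
Combining these bounds and using \eqref{eq:delta},
\begin{equation}
\av{h\,\Lop h}\ge\frac{\rho\delta^2}{2L(1-a)}\left[a-P(S\le\delta)-\frac{K}{(1-a)(L-\delta)}\right]>0.
\label{eq:positive}
\end{equation}
The saving is therefore positive for all small $\epsilon$.
\end{proof}

\begin{corollary}
If \eqref{eq:regime} and \eqref{eq:long} hold, the game has exactly one equilibrium and no ESS.
\label{cor:noess}
\end{corollary}

\begin{proof}
Uniqueness follows from Theorem~\ref{thm:eq}, and the equilibrium is invaded by Theorem~\ref{thm:invade}. Any other strategy is invaded by a best response to it, by Part 2 of Lemma~\ref{lem:linear}.
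\end{proof}

For example, let $S=1/2$ with probability $20/21$ and $S=11$ otherwise, so that $K=6$. With $\rho=1/3$ and $C=11/8$, regime \eqref{eq:regime} holds and $\phi_e=3/5$. Condition \eqref{eq:delta} is satisfied by $\delta=0.4$ for every period of at least $38$ mean service times.

\subsection{Learning Dynamics}

Suppose that customers revise their strategy slowly, relative to the queue, according to the replicator dynamics \cite{TJ}:
\begin{equation}
\frac{\partial\phi_\theta(t)}{\partial\theta}=\phi_\theta(t)(1-\phi_\theta(t))\big(D_{\phi_\theta}(t)-C\big).
\label{eq:rep}
\end{equation}
Here $\theta$ is learning time. Let $\Omega$ be the set of continuous strategies with values in $(0,1)$, with the uniform topology. A property is \emph{generic} if it holds outside a countable union of nowhere dense subsets of $\Omega$. In regime \eqref{eq:regime}, every constant initial condition in $\Omega$ converges to $\phi_e$. The next theorem shows that this behavior is exceptional.

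\begin{theorem}
Let $\phi_e\in(0,1)$ be an equilibrium satisfying \eqref{eq:long}. There is $\epsilon>0$ such that, for a generic initial condition in $\Omega$, the solution of \eqref{eq:rep} satisfies
\[
\limsup_{\theta\to\infty}\|\phi_\theta-\phi_e\|\ge\epsilon.
\]
If \eqref{eq:regime} also holds, these solutions have no limit in the norm $\|\cdot\|$.
\label{thm:dyn}
\end{theorem}

\begin{proof}
The substitution $y=\log(\phi/(1-\phi))$ identifies $\Omega$ with the Banach space of continuous periodic functions, and turns \eqref{eq:rep} into $\dot y=D_\phi-C$. By Lemmas~\ref{lem:slope} and \ref{lem:linear}, the right side is a bounded Lipschitz map of this space into itself. It therefore generates a flow of homeomorphisms, defined for all real $\theta$. We use the standard invariant cone argument.

The operator $\Lop$ multiplies the Fourier mode $e^{2\pi ijt/L}$ by a number $\Lambda_j$. We have $\Lambda_{-j}=\overline{\Lambda_j}$, and $\Lambda_j\to0$ by the Riemann--Lebesgue lemma. Let $\sigma=\phi_e(1-\phi_e)$. By \eqref{eq:positive}, the number $\alpha=\sup_j\sigma\operatorname{Re}\Lambda_j$ is positive, so it is attained at finitely many indices. Let $\Pi$ be the orthogonal projection onto the real functions spanned by these modes. The supremum $\alpha'$ over the remaining indices satisfies $0\le\alpha'<\alpha$.

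Let $Z$ be the closed set of initial conditions for which $\|\phi_\theta-\phi_e\|\le\epsilon$ for all $\theta\ge0$. Take two solutions $\phi_\theta,\psi_\theta$ starting in $Z$, and let $z$ be the difference of their $y$-coordinates. By the mean value theorem, $\psi_\theta-\phi_\theta=\xi(1-\xi)z$, where $\xi(t)$ lies between $\phi_\theta(t)$ and $\psi_\theta(t)$. With the Cauchy--Schwarz inequality, this gives
\[
\|\psi_\theta-\phi_\theta\|\le\|z\|,\qquad \|\psi_\theta-\phi_\theta-\sigma z\|_1\le2\epsilon\|z\|.
\]
By Parts 2 and 3 of Lemma~\ref{lem:linear}, we can fix $\epsilon$ so small that every such pair satisfies
\[
\|\dot z-\sigma\Lop z\|\le\tfrac12(\alpha-\alpha')\|z\|.
\]
Then $H=\|\Pi z\|^2-\|z-\Pi z\|^2$ obeys
\[
\dot H\ge2\alpha\|\Pi z\|^2-2\alpha'\|z-\Pi z\|^2-(\alpha-\alpha')\|z\|^2=(\alpha+\alpha')H.
\]
If $z$ is initially a nonzero element of the range of $\Pi$, then $H$ grows exponentially. This is impossible, since $\dot z$ is bounded. Thus no two points of $Z$ differ by such an element, and $Z$ has empty interior. Any solution whose upper limit is less than $\epsilon$ lies in $Z$ at some integer time. The corresponding initial conditions lie in countably many homeomorphic images of $Z$. This proves the first claim.

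Suppose that $\phi_\theta$ converges to a strategy $\psi$. Then $D_{\phi_\theta}\to D_\psi$ uniformly. Hence $y(t)\to+\infty$ wherever $D_\psi(t)>C$, and $y(t)\to-\infty$ wherever $D_\psi(t)<C$. It follows that $\psi$ is an equilibrium. Under \eqref{eq:regime}, Theorem~\ref{thm:eq} forces $\psi=\phi_e$, which the first claim excludes.
\end{proof}

\section{Social Welfare Analysis}

Fees are transfers, so the social cost of a strategy is its mean wait
\[
W(\phi)=\av{\phi v+(1-\phi)w}.
\]
A planner with a clock can choose any periodic strategy, and we need lower bounds on $W$ that hold for all of them. Write $\bar\phi=\av\phi$ and define
\[
\kappa=1-\frac1K,\qquad \beta(x)=\frac{(1-\rho)x(1-x)}{1-\rho x},\qquad
\beta^*=\frac{1-\rho}{(1+\sqrt{1-\rho})^2}.
\]
The maximum of $\beta$ on $[0,1]$ is $\beta^*$, attained at $x=1/(1+\sqrt{1-\rho})$. It decreases in $\rho$ and tends to $1/4$ as $\rho\to0$.

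Let $V$ be the stationary total workload, and let $R$ have density $P(S>y)$, so that $E[R]=K/2$. Take $V$, $R$ and $S$ independent. Set
\[
n(x)=\av{(1-\phi(t))\,(E[\tau_t(x)]-x)}.
\]
Since $\tau_t(x)-x=A_\phi(t,t+\tau_t(x))$, the function $n$ is nondecreasing and $n(0)=0$.

\begin{lemma}
Every strategy satisfies
\begin{equation}
W(\phi)=W_0+E[n(V+S)]-E[n(V+R)]\ge W_0\big(1-\beta(\bar\phi)\big).
\label{eq:welfare}
\end{equation}
For a constant strategy $x$, we have $W(x)=W_0\big(1+(1-2\kappa)\beta(x)\big)$.
\label{lem:welfare}
\end{lemma}

\begin{proof}
By definition,
\[
W(\phi)=\av{\phi v}+(1-\bar\phi)W_0+E[n(V+S)].
\]
A customer arriving at $t$ has received $y$ units of service after a time $V_\phi(t)+y$ if premium, and after a time $\tau_t(V(t)+y)$ if ordinary. Apply Little's law to units of work, using $E\int_0^S f(y)\,dy=E[f(R)]$. This gives
\[
W_0=\rho\big(\av{\phi v}+(1-\bar\phi)W_0+K/2+E[n(V+R)]\big).
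\]
Since also $W_0=\rho(W_0+K/2)$, we obtain
\begin{equation}
E[n(V+R)]=\bar\phi W_0-\av{\phi v},
\label{eq:conserve}
\end{equation}
and the equality in \eqref{eq:welfare} follows. For a constant strategy $x$ we have $n(y)=y\rho x(1-x)/(1-\rho x)$. This gives the stated value of $W(x)$, in agreement with \cite{CS}.

By the Pollaczek--Khinchine formula, $V$ has the law of $0$ with probability $1-\rho$ and of $V+R$ with probability $\rho$. Hence $E[n(V+S)]\ge E[n(V)]=\rho E[n(V+R)]$. With \eqref{eq:conserve}, this gives
\begin{equation}
W(\phi)\ge W_0-(1-\rho)\big(\bar\phi W_0-\av{\phi v}\big).
\label{eq:almost}
\end{equation}

Rolski's inequality \cite{Rolski} says that the mean premium wait is at least that of an $M|G|1$ queue with the same average arrival rate:
\begin{equation}
\av{\phi v}\ge\bar\phi\,\frac{K\rho\bar\phi}{2(1-\rho\bar\phi)}.
\label{eq:rolski}
\end{equation}
We recall the argument for $\bar\phi>0$. Let $N(t)=\rho\int_0^t\phi$, with generalized inverse $N^{-1}$. A typical premium customer arrives at $N^{-1}(X)$, where $X$ is uniform on $(0,\rho\bar\phi L)$. The time back to the $j$th earlier premium arrival is $Y_j=N^{-1}(X)-N^{-1}(X-X_j)$, where $X_0=0$ and $X_1<X_2<\cdots$ form an independent unit Poisson process. The wait is $\max_{j\ge0}(S_1+\dots+S_j-Y_j)$. Since $N^{-1}(x)-x/(\rho\bar\phi)$ is periodic, averaging over $X$ turns $Y_j$ into $X_j/(\rho\bar\phi)$. Jensen's inequality now gives \eqref{eq:rolski}.

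Substituting \eqref{eq:rolski} into \eqref{eq:almost} proves the inequality in \eqref{eq:welfare}.
\end{proof}

This bound will suffice when $K\ge2$. When $K<2$, an equilibrium can cost more than $W_0$ while a periodic strategy costs less. We then need a bound that reflects the service variance.

\begin{lemma}
Let $\zeta=1/(4(1-\rho))$ if $\rho\le1/2$, and $\zeta=\rho$ otherwise. Every strategy satisfies $W(\phi)\ge W_0(1-\kappa\zeta)$.
\label{lem:variance}
\end{lemma}

\begin{proof}
By \eqref{eq:wald}, $E[\tau_t(y)]-y=\rho E\int_t^{t+\tau_t(y)}\phi$. As $\tau_t(y)\ge y$, this implies
\[
\rho\int_t^{t+y}\phi\le E[\tau_t(y)]-y\le\rho\int_t^{t+y}\phi+\rho\big(E[\tau_t(y)]-y\big).
\]
Therefore
\begin{equation}
\rho F(y)\le n(y)\le\frac{\rho F(y)}{1-\rho},\qquad
F(y)=\int_0^y\av{(1-\phi(t))\phi(t+u)}du.
\label{eq:F}
\end{equation}
By Jensen's inequality,
\[
\int_0^zF(y)\,dy=\frac{\bar\phi z^2}{2}-\frac12\av{\Big(\int_t^{t+z}\phi\Big)^2}\le\frac{\bar\phi(1-\bar\phi)z^2}{2}.
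\]
Identity \eqref{eq:wald} also gives $E[\tau_t(x+y)-\tau_t(x)]\le y/(1-\rho)$, so
\begin{equation}
n(x+y)-n(x)\le\frac{(1-\bar\phi)\rho y}{1-\rho}.
\label{eq:lip}
\end{equation}

Let $q(y)=E[n(V+y)-n(V)]$, a nonnegative nondecreasing function. Use \eqref{eq:F} on $\{V=0\}$ and \eqref{eq:lip} on $\{V>0\}$. Then
\[
\int_0^zq(y)\,dy\le\frac{\rho z^2}{2(1-\rho)}\big[(1-\rho)\bar\phi(1-\bar\phi)+\rho(1-\bar\phi)\big]\le\frac{\rho\zeta z^2}{2(1-\rho)},
\]
because $\zeta$ is the maximum of the bracket over $\bar\phi\in[0,1]$. Finally, \eqref{eq:welfare} and the monotonicity of $q$ give
\[
W_0-W(\phi)=E\left[\int_0^Sq-q(S)\right]\le E\int_0^{(S-1)^+}q\le\frac{\rho\zeta(K-1)}{2(1-\rho)}=\kappa\zeta W_0.\qedhere
\]
\end{proof}

\subsection{Price of Anarchy}

\begin{definition}
The \emph{price of anarchy} is
\[
PoA=\frac{\max\{W(\phi):\phi\text{ is an equilibrium}\}}{\inf\{W(\phi):\phi\text{ is a strategy}\}}.
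\]
Let $PoA^*(K,\rho)$ be its supremum over all fees, all periods, and all distributions of $S>0$ with mean $1$ and second moment $K$.
\end{definition}

With constant strategies only, the worst-case ratio tends to the larger of $4K/(3K+2)$ and its reciprocal as $\rho\to0$ \cite{CS}. The limit below is strictly greater for every $K>1$. At $K=2$, for instance, it is $8/7$ instead of $1$.

\begin{theorem}
For all $K\ge1$ and $\rho\in(0,1)$, we have $PoA^*(K,\rho)\le4/3$. Moreover,
\[
\lim_{\rho\to0}PoA^*(K,\rho)=\frac{\max\{4K,\,3K+2\}}{3K+1}.
\]
\label{thm:poa}
\end{theorem}

\begin{proof}
Write $\inf_\phi W(\phi)=W_0(1-\Gamma)$. Theorem~\ref{thm:eq} and Lemmas~\ref{lem:welfare} and \ref{lem:variance} give
\begin{equation}
PoA\le\frac{1+(1-2\kappa)^+\beta^*}{1-\Gamma},\qquad 0\le\Gamma\le\min\{\beta^*,\kappa\zeta\}.
\label{eq:ratio}
\end{equation}
If $K\ge2$, the numerator is $1$, and $\Gamma\le1/4$ gives the bound. If $K<2$, then $\kappa<1/2$, and it suffices to show that $J=4\Gamma+3\beta^*(1-2\kappa)$ is at most $1$. There are three cases.
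\begin{enumerate}
\item If $\rho\le1/2$, then $\Gamma\le\kappa/2$ and $\beta^*\le1/4$. Hence $J\le3/4+\kappa/2<1$.
\item If $1/2<\rho<2/3$, then $\Gamma\le\beta^*<0.18$ and $\kappa\ge3\Gamma/2$. Hence $J\le4\Gamma+0.54(1-3\Gamma)<0.97$.
\item If $\rho\ge2/3$, then $\beta^*<1/7$. Hence $J\le7\beta^*<1$.
\end{enumerate}

As $\rho\to0$, both $\beta^*$ and $\zeta$ tend to $1/4$. Thus \eqref{eq:ratio} gives
\[
\limsup_{\rho\to0}PoA^*(K,\rho)\le\frac{1+(1-2\kappa)^+/4}{1-\kappa/4}=\frac{\max\{4K,3K+2\}}{3K+1}.
\]

For the matching lower bound, take $B>K-1$ and let
\[
S=\begin{cases}1+B&\text{with probability }(K-1)/(K-1+B^2),\\ 1-(K-1)/B&\text{otherwise.}\end{cases}
\]
This distribution has mean $1$ and second moment $K$. Let $x=0$ if $K\ge2$ and $x=1/2$ otherwise. The fee $C=D_x$ makes $x$ an equilibrium, and by Lemma~\ref{lem:welfare},
\[
\lim_{\rho\to0}W(x)/\rho=\max\{4K,3K+2\}/8.
\]
Let the planner use the strategy $\phi$ that equals $1$ on the first half of each period and $0$ on the second half. The function $F$ is Lipschitz and $E[V]\to0$, so \eqref{eq:welfare} and \eqref{eq:F} give
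\[
\lim_{\rho\to0}\frac{W(\phi)}{\rho}=\frac K2+E[F(S)]-E\int_0^SF(y)\,dy.
\]
For this strategy, $F(y)\le y^2/(2L)$ for all $y$, and $F(y)/y\to1/4$ as $y\to\infty$. As $B\to\infty$, the right side therefore tends to
\[
\frac K2+F(1)-\int_0^1F(y)\,dy-\frac{K-1}{8}.
\]
As $L\to\infty$, this tends to $(3K+1)/8$. Each fixed pair $(B,L)$ bounds $\liminf_{\rho\to0}PoA^*(K,\rho)$ from below by $\lim_{\rho\to0}W(x)/W(\phi)$, and the result follows.
\end{proof}

Since learning need not reach equilibrium, it is useful to bound the cost of other strategies too. The next bound covers all of regime \eqref{eq:regime}, where $\rho<1/2$.

\begin{corollary}
If $\rho\le1/2$, every strategy satisfies $W(\phi)\le\frac43(1+1/K)\inf_\psi W(\psi)$.
\end{corollary}

\begin{proof}
We have $F(y)\le y\min\{\bar\phi,1-\bar\phi\}$. By \eqref{eq:F} and \eqref{eq:lip},
\[
q(y)\le\frac{\rho y}{1-\rho}\big[(1-\rho)\min\{\bar\phi,1-\bar\phi\}+\rho(1-\bar\phi)\big]\le\frac{\rho y}{2(1-\rho)}.
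\]
Thus $W(\phi)\le W_0+E[q(S)]\le W_0(1+1/K)$. Lemma~\ref{lem:welfare} gives $\inf_\psi W(\psi)\ge3W_0/4$.
\end{proof}

\section{Comparison to the Non-Preemptive (NP) Queue}

Neither effect of the clock occurs without preemption. Service times can then be drawn in the order in which services begin, so the law of the number of customers does not depend on the strategy. By Little's law every strategy has mean wait $W_0$, and the price of anarchy is $1$.

The NP queue also has an ESS for every fee and every period. Under a constant strategy $x$, the value of priority is \cite{CS}
\[
D^{NP}_x=\frac{K\rho^2}{2(1-\rho)(1-x\rho)}.
\]
Since $D^{NP}_0<D^{NP}_1$, every fee satisfies $C<D^{NP}_1$ or $C>D^{NP}_0$. Suppose that $C<D^{NP}_1$, and consider a population with $\phi\ge1-\epsilon$. A customer's wait in either class is the same as under $\phi\equiv1$, unless some other customer in the current busy period has $U_i>1-\epsilon$. Both waits are bounded by the remaining busy period, which does not depend on the classes and has finite mean. By dominated convergence and stationarity, the value of priority exceeds $C$ at all times when $\epsilon$ is small. Hence $\phi\equiv1$ is an ESS. If $C>D^{NP}_0$, the same argument applies to $\phi\equiv0$.

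\section{Conclusions}

A clock leaves the equilibria of the two-class $M|G|1$-PR queue unchanged, and the price of anarchy stays at most $4/3$. The stability of a mixed equilibrium, however, cannot be extended to clocks of arbitrary period for any positive service time with finite variance. In regime \eqref{eq:regime}, a period satisfying \eqref{eq:long} leaves the game without an ESS, and the replicator dynamics generically do not converge. This includes the revenue-maximizing mixed equilibria of \cite{CS2}, which remain unique but are no longer stable.

Two questions remain open. Condition \eqref{eq:long} is sufficient for instability, and we have not characterized stability for shorter periods. We have also determined $PoA^*(K,\rho)$ exactly only in the light-traffic limit.

\begin{thebibliography}{99}

\bibitem{HH} R.~Hassin, M.~Haviv, To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems, Kluwer, Boston, 2003.

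\bibitem{CS} J.~Chamberlain, D.~Starobinski, Social welfare and price of anarchy in preemptive priority queues, Operations Research Letters 48~(4) (2020) 530--533.

\bibitem{CS2} J.~Chamberlain, D.~Starobinski, Strategic revenue management of preemptive versus non-preemptive queues, arXiv:2007.06764 (2020).

\bibitem{Selten} R.~Selten, A note on evolutionarily stable strategies in asymmetric animal conflicts, Journal of Theoretical Biology 84 (1980) 93--101.

\bibitem{Iryo} T.~Iryo, Instability of departure time choice problem: A case with replicator dynamics, Transportation Research Part B 126 (2019) 353--364.

\bibitem{BBR} H.~Bar-Gera, S.~D. Boyles, L.~Ravner, Departure time choice with parametric heterogeneity: Equilibrium and instability, arXiv:2604.13831 (2026).

\bibitem{PLH} S.~Pigolotti, C.~L\'opez, E.~Hern\'andez-Garc\'ia, Species clustering in competitive Lotka--Volterra models, Physical Review Letters 98 (2007) 258101.

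\bibitem{Rolski} T.~Rolski, Queues with non-stationary input stream: Ross's conjecture, Advances in Applied Probability 13 (1981) 603--618.

\bibitem{MS} J.~Maynard Smith, Evolution and the Theory of Games, Cambridge University Press, 1982.

\bibitem{TJ} P.~D. Taylor, L.~B. Jonker, Evolutionary stable strategies and game dynamics, Mathematical Biosciences 40 (1978) 145--156.

\bibitem{LP} G.~Last, M.~Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

\end{thebibliography}

\end{document}
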